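# What a scale-invariant online algorithm converges to: oracle learning rates and feature selection by bankruptcy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm ScInOL₂ of Kempka, Kotłowski and Warmuth on i.i.d. data. It was designed to match the regret *bound* of gradient descent with oracle learning rates, and we ask what it actually does. We prove that its weights converge, that on every relevant feature it ends up using exactly half the oracle learning rate, and that its regret is asymptotically one quarter of the oracle bound. We then show that the algorithm selects features, although it has no penalty. Each irrelevant feature has an explicit growth exponent. If all these exponents are negative, the irrelevant features lose their wealth, and a weighted average of the iterates is asymptotically as accurate as the empirical risk minimizer that knows the relevant features. If one exponent is positive, the elimination fails. A one-line modification removes this condition while keeping scale invariance, $O(d)$ time per trial and, up to a $\ln\ln T$ factor, the worst-case regret bound.

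## 1 Introduction

In online learning with linear models, a learner sees $x_t\in\mathbb R^d$, predicts $x_t^\top w_t$, and suffers a convex loss with gradient $\nabla_t$. Let $S_{T,i}^2=\sum_{t\le T}\nabla_{t,i}^2$. Gradient descent with the *oracle learning rates* $|u_i|/S_{T,i}$ has regret at most

$$\sum_i |u_i|S_{T,i} \tag{1}$$

against a comparator $u$. These rates depend on unknown quantities. Kempka et al. (2019) gave two scale-invariant algorithms that need no tuning and attain (1) up to logarithmic factors. In ScInOL₂, the better one in their experiments, each feature has its own wealth and bets a fraction of it in every trial.

Matching a bound says little about behavior. Does the algorithm find the oracle learning rates? Does it pay the logarithmic factor on ordinary data? What happens to the wealth of a feature whose optimal weight is zero?

**Our contribution.** We answer these questions for i.i.d. data in fixed dimension.

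- The weights converge almost surely. The effective learning rates of the relevant features are asymptotically half the oracle ones, and the regret divided by (1) tends to $1/4$ (Theorem 3.1).
- The average of the weights has excess risk $O_P(1/T)$, with no logarithmic factor. Whether all irrelevant features go bankrupt is decided by the signs of explicit Gaussian integrals. When these are negative, the unmodified algorithm has the *oracle property* of Fan and Li (2001): it identifies the relevant features and, after a reweighting of the average, estimates their weights as if the others were absent (Theorem 3.2).
- A small tax on poor features gives the oracle property with no condition on the correlations (Theorem 3.3).

**Related work.** ScInOL₂ belongs to the coin-betting family of Orabona and Pál (2016). Mhammedi and Koolen (2020) improved the logarithmic factor in the scale-invariant bounds, and some such factor is necessary in the worst case (Streeter and McMahan, 2012). Online-to-batch conversion turns these bounds into excess risk of order $T^{-1/2}$ times a logarithmic factor. Under strong convexity, additional reductions or restarts give $1/T$ up to logarithmic or doubly logarithmic factors (Cutkosky and Orabona, 2018; Carmon and Hinder, 2022). The closest work is by Orabona and Pál (2021). They prove almost sure convergence for a different parameter-free method, whose gradients are damped by a preset schedule. We know of no earlier exact stochastic regret constant, limit distribution or selection result for a coin-betting algorithm.

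Averaged stochastic gradient descent is asymptotically efficient in the full model (Polyak and Juditsky, 1992), but it needs a step size and selects nothing. Streaming methods that identify the support use an explicit penalty (Lee and Wright, 2012; Steinhardt et al., 2014). Even the batch Lasso cannot be both $\sqrt T$-consistent and selection-consistent, which is why the oracle property is usually obtained from nonconvex or reweighted penalties (Fan and Li, 2001; Zou, 2006). The finite-sample sparse rates of Agarwal et al. (2012) and Gaillard and Wintenberger (2018) complement our results: they hold in high dimension but do not give efficiency.

We borrow several ideas. Quadratic strong laws for stochastic approximation appear in Pelletier (1998). The bias caused by third derivatives, and its removal by extrapolation, appear in Dieuleveut et al. (2020). Our bankruptcy proof follows the pattern of extinction proofs in population dynamics (Hening and Nguyen, 2018).

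## 2 Problem Setting

The loss $\ell(y,\hat y)$ is convex and 1-Lipschitz in $\hat y$, with a fixed subderivative $\ell'$. Put $\nabla_t=\ell'(y_t,x_t^\top w_t)x_t$ and

$$R_T(u)=\sum_{t\le T}\big(\ell(y_t,x_t^\top w_t)-\ell(y_t,x_t^\top u)\big).$$

The examples are i.i.d. copies of $(x,y)$, and $F(w)=\mathbb E[\ell(y,x^\top w)-\ell(y,0)]$. We assume the following.

- **(A1)** The instance $x$ is bounded, and $m(x,\hat y)=\mathbb E[\ell'(y,\hat y)\mid x]$ has three uniformly bounded derivatives in $\hat y$.
- **(A2)** $\mathbb E[\ell'(y,\hat y)^2\mid x]$ is bounded away from zero, uniformly in $x$ and $\hat y$.
- **(A3)** $F$ has a minimizer $u\ne0$. With $\xi=\ell'(y,x^\top u)x$, the matrices $H=\nabla^2F(u)$ and $\Sigma=\mathbb E\xi\xi^\top$ are positive definite.

For bounded instances, (A1) and (A2) hold for the logistic loss when the class probabilities stay away from 0 and 1. They also hold for the absolute loss with Gaussian or Cauchy noise. The linear model may be misspecified, and the learner knows none of the constants.

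Write $\sigma_i^2=\Sigma_{ii}$. The features in $I=\{i:u_i\ne0\}$ are *relevant*, and those in the complement $J$ are *irrelevant*.

Let $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise, so that $h'$ clips to $[-1,1]$. Let

$$G_t=-\sum_{s\le t}\nabla_s,\qquad M_{t,i}=\max_{s\le t}|x_{s,i}|,\qquad \hat S_{t,i}^2=S_{t,i}^2+M_{t,i}^2 .$$

> **Algorithm.** Start with wealth $W_{0,i}=\epsilon>0$. In trial $t$, for each $i$, put $N_{t,i}=(S_{t-1,i}^2+M_{t,i}^2)^{1/2}$ and
> $$w_{t,i}=\frac{h'(G_{t-1,i}/N_{t,i})}{2N_{t,i}}\,W_{t-1,i},\qquad W_{t,i}=(W_{t-1,i}-\nabla_{t,i}w_{t,i})\,e^{-\tau_{t,i}},$$
> with $w_{t,i}=0$ if $N_{t,i}=0$.
>
> **ScInOL₂:** $\tau_{t,i}=0$.
>
> **Taxed ScInOL₂:** $\tau_{t,i}=t^{-1}\ln\ln(t+2)$ if $W_{t-1,i}\le\epsilon t^{1/3}$, and $\tau_{t,i}=0$ otherwise.

Our results hold for every $\epsilon$, including the default $\epsilon=1$.

We use one result of Kempka et al. (2019, Lemma D.3 and the proof of Theorem 3.2). If $x_i^\circ$ is the first nonzero value of feature $i$, then from that trial on, for every data sequence,

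$$W_{t,i}\ge \frac{\epsilon\,(x_i^\circ)^2}{\hat S_{t,i}^2}\exp\Big(\tfrac12h(G_{t,i}/\hat S_{t,i})-\sum_{s\le t}\tau_{s,i}\Big). \tag{2}$$

They prove this for $\tau=0$ by bounding the product of the factors $1-\nabla_{s,i}w_{s,i}/W_{s-1,i}$. These factors do not involve the wealth, so the tax enters as stated.

## 3 Limit behavior of the algorithms

**Motivation.** This paragraph is heuristic. Fix a feature and put $z=G/\hat S$. A second-order expansion of the untaxed update gives

$$d\ln W\approx\tfrac12\,dh(z)+\Lambda(z)\,d\ln t,\qquad \Lambda(z)=\tfrac14\big(h(z)-\mathbf 1[|z|<1]\big).$$

To hold its weight near $u_i\ne0$, a feature needs wealth of order $\sqrt t$. This forces $\Lambda(z)=1/2$, that is, $|z|=5/2$. Its linearized regret is then about $u_iG-W\approx(\frac52-2)|u_i|S$. For a locally quadratic risk the true regret is half of that.

For an irrelevant feature with negligible wealth, $z$ behaves like a stationary Gaussian process in the time $\ln t$. Its wealth therefore grows or decays polynomially, with exponent $\mathbb E\Lambda(z)$.

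**Learning rates and regret.**

**Theorem 3.1.** *For both algorithms, almost surely $w_t\to u$, and for every $i\in I$,*

$$w_{t+1,i}=w_{t,i}-\Big(\frac12+o(1)\Big)\frac{|u_i|}{S_{t,i}}\nabla_{t,i}+O(1/t),\qquad \frac{G_{t,i}}{S_{t,i}}\to\frac52\operatorname{sgn}u_i .$$

*Moreover, almost surely, for every $\delta>0$,*

$$R_T(u)=\frac14\sum_i|u_i|S_{T,i}+O(T^{3/8+\delta}).$$

The proof is in Appendix A.

**Feature selection.** Let $D=\operatorname{diag}(|u_i|/(2\sigma_i))_{i\in I}$. Let $\Gamma$ solve

$$DH_{II}\Gamma+\Gamma H_{II}D=D\Sigma_{II}D, \tag{3}$$

and extend it by zeros to a $d\times d$ matrix. The solution is unique because $DH_{II}$ has positive eigenvalues. Define

$$b_k=\sum_{i,i'}\partial_{k}\partial_i\partial_{i'}F(u)\,\Gamma_{ii'},\qquad \beta=\tfrac52(\sigma_i\operatorname{sgn}u_i)_{i\in I}+b_I,$$

$$\Pi=H_{JI}H_{II}^{-1},\qquad \nu=\Pi\beta-b_J,\qquad \chi=\Pi\xi_I-\xi_J .$$

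The *growth exponent* of a feature $j\in J$ is

$$\lambda_j=\mathbb E\Lambda(Z_j),\qquad Z_j\sim\mathcal N\big(\nu_j/\sigma_j,\ \mathbb E\chi_j^2/\sigma_j^2\big).$$

We consider two averages, both computable from running sums:

$$\bar w_T=\frac1T\sum_{t\le T}w_t,\qquad \hat w_T=\frac{\sum_{t\le T}\omega_{t,T}w_t}{\sum_{t\le T}\omega_{t,T}},\qquad \omega_{t,T}=1-\frac2{\ln T}\sqrt{\frac Tt}.$$

Let $\Omega=H_{II}^{-1}\Sigma_{II}H_{II}^{-1}$. This is the asymptotic covariance of the empirical risk minimizer that is told $I$. In a well-specified logistic model it is the Cramér–Rao bound of that submodel. We say that an algorithm has the **oracle property** if both of the following hold.

- Almost surely, $\{i:W_{T,i}>\epsilon\}=I$ for all large $T$, and both $\sqrt T\,\bar w_{T,J}$ and $\sqrt T\,\hat w_{T,J}$ tend to zero.
- $\sqrt T(\bar w_T-u)_I\Rightarrow\mathcal N(-H_{II}^{-1}\beta,\Omega)$ and $\sqrt T(\hat w_T-u)_I\Rightarrow\mathcal N(0,\Omega)$.

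The selection rule thus keeps exactly the features that have made a profit.

**Theorem 3.2.** *For ScInOL₂:*

*(a) $\sqrt T(\bar w_T-u)$ is bounded in probability, so $F(\bar w_T)-F(u)=O_P(1/T)$.*

*(b) If $\lambda_j<0$ for all $j\in J$, then almost surely $W_{T,j}=T^{\lambda_j+o(1)}$ for all $j\in J$, and the oracle property holds.*

*(c) If some $\lambda_j>0$, then almost surely neither $\max_{j\in J}W_{T,j}$ nor $\sqrt T\,\bar w_{T,J}$ tends to zero.*

The proof is in Appendix B.

**Taxed ScInOL₂.** Relevant features acquire wealth of order $t^{1/2}$, while irrelevant ones turn out to have at most $t^{1/4+o(1)}$. So the tax eventually falls only on the latter, and it outgrows every exponent.

**Theorem 3.3.** *Taxed ScInOL₂ is scale-invariant and has the oracle property for every distribution satisfying (A1)–(A3). On every data sequence and for every $u'\in\mathbb R^d$,*

$$R_T(u')\le d\epsilon+\sum_i2|u'_i|\hat S_{T,i}\Big(\ln\frac{3|u_i'|\hat S_{T,i}^3}{\epsilon(x_i^\circ)^2}-1+(1+\ln T)\ln\ln(T+2)\Big),$$

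*where terms with $u_i'\hat S_{T,i}=0$ are zero.*

The proof is in Appendix C.

## 4 Examples

**Pure noise features.** Suppose $x_J$ has mean zero and is independent of $(x_I,y)$. Its coordinates may be correlated with each other. Then $\Pi=0$ and $b_J=0$, so every $Z_j$ is standard normal and

$$\lambda_j=-\frac18\Big(1-\sqrt{\frac2{\pi e}}\Big)\approx-0.0645 .$$

The unmodified algorithm eliminates any fixed number of such features, with the same exponent for every loss and distribution that we allow.

**A correlated feature.** Take $d=2$, the absolute loss, and $y=u_1x_1+\text{noise}$, with $u_1>0$ and independent noise having a smooth symmetric density. Let $r=\mathbb Ex_1x_2/(\mathbb Ex_1^2\,\mathbb Ex_2^2)^{1/2}$. Then $b=0$ and $Z_2\sim\mathcal N(5r/2,\,1-r^2)$. The exponent is negative near $r=0$ and tends to $1/2$ as $|r|\to1$, so both regimes of Theorem 3.2 occur. Numerically, the sign changes near $|r|=0.29$.

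## 5 Conclusions and future work

ScInOL₂ learns the oracle learning rates up to a factor of exactly two, and its separate wealth accounts act as a feature selector. With a small tax, one first-order algorithm combines scale invariance, a worst-case regret bound and the oracle property.

Our limits are taken for a fixed distribution. As with every oracle estimator, they are not uniform near vanishing weights (Leeb and Pötscher, 2008), and the small exponent in Section 4 shows that convergence can be slow. We leave open finite-sample versions, unbounded features, and the critical case $\max_j\lambda_j=0$.

## A Proof of Theorem 3.1

**Conventions.** Asymptotic statements hold almost surely. The symbol $\tilde O(t^a)$ means $O(t^{a+\delta})$ for every $\delta>0$, with a possibly random constant. The constants $c,C>0$ are deterministic and may change from line to line. $\mathbb E_t$ conditions on the first $t$ examples.

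A one-step inequality holds *eventually* if, for all large $t$, it holds whatever example is drawn in trial $t+1$. To apply a martingale theorem to such an inequality, start at a fixed time $n$, stop at its first failure, and let $n\to\infty$. We use two standard facts.

- **(M)** Let $\mathcal M_T$ be a martingale with predictable variation $\langle\mathcal M\rangle_T$. It converges if $\langle\mathcal M\rangle_\infty<\infty$, and it is $o(\langle\mathcal M\rangle_T^{1/2+\delta})$ for every $\delta>0$ otherwise.
- **(RS)** (Robbins and Siegmund, 1971.) If nonnegative adapted sequences satisfy $\mathbb E_tY_{t+1}\le Y_t-\alpha_t+\gamma_t$ and $\sum\gamma_t<\infty$, then $Y_t$ converges and $\sum\alpha_t<\infty$.

We often drop the feature index. For each feature define

$$z_t=\frac{G_t}{\hat S_t},\qquad v_t=\frac{h'(z_t)W_t}{2\hat S_t},\qquad U_t=\ln W_t-\frac{h(z_t)}2,\qquad q_t=-\frac{\nabla_{t+1}}{\hat S_t},\qquad \mu_t=\frac{M_{t+1}^2-M_t^2}{\hat S_t^2},$$

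with $v_t=0$ while $\hat S_t=0$. Thus $v_t$ is the weight before $x_{t+1}$ is seen, and $w_{t+1}$ is $v_t$ times a factor in $[(1+\mu_t)^{-1},1]$.

As vectors, put $\Delta_t=v_t-u$ and $\mathcal E_t=F(v_t)-F(u)$. Convexity and (A3) give $\mathcal E_t\ge c\min(|\Delta_t|,|\Delta_t|^2)$.

By (A1), (A2) and (M), eventually $ct\le\hat S_t^2\le Ct$. Hence eventually

$$|q_t|\le Ct^{-1/2},\qquad \mathbb E_tq_t^2\ge c/t,\qquad \mu_t\le C/t,\qquad |w_{t+1}-v_t|\le C|v_t|/t .$$

Also $\sum t\mu_t<\infty$, since $M_t$ is bounded and monotone. By (2), eventually $U_t\ge-\ln^2t$.

**Lemma A.1.** *$W_t=\tilde O(\sqrt t)$, $z_t=\tilde O(1)$, $v_t=\tilde O(1)$, and $\sum_{t<T}|\Delta_t|^2=\tilde O(\sqrt T)$.*

*Proof.* Let $K_t=\sum_iW_{t,i}-u^\top G_t$ and

$$X_{t+1}=\ell(y_{t+1},x_{t+1}^\top v_t)-\ell(y_{t+1},x_{t+1}^\top u).$$

By convexity, eventually

$$K_{t+1}-K_t\le-\nabla_{t+1}^\top(w_{t+1}-u)\le-X_{t+1}+C|v_t|/t. \tag{4}$$

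We have $\mathbb E_tX_{t+1}=\mathcal E_t$ and $|v_t|\le C(1+\mathcal E_t)$. So eventually $\mathbb E_tK_{t+1}\le K_t-\mathcal E_t/2+C/t$.

Fix $1/2<\alpha<\alpha'<1$. Since $h(z)\ge|z|-1/2$, eventually $|z_t|\le2\ln W_t+3\ln^2t$. This gives $u^\top G_t\le\frac12\sum_iW_{t,i}+t^\alpha$, that is, $K_t+t^\alpha\ge\frac12\sum_iW_{t,i}$.

Apply (RS) to $(K_t+t^\alpha)/t^{\alpha'}$. It gives $W_t=O(t^{\alpha'})$ and $\sum_{t<T}\mathcal E_t=O(T^{\alpha'})$ for every $\alpha'>1/2$. The bounds on $z_t$ and $v_t$ follow. Finally, $|\Delta_t|^2\le\tilde O(1)\,\mathcal E_t$. ∎

**Lemma A.2.** *For each feature,*

$$U_{t+1}-U_t=\tfrac14q_t^2\big(h(z_t)-\kappa_t\big)+\tfrac14\mu_tz_th'(z_t)-\tau_{t+1}+\tilde O(t^{-3/2}), \tag{5}$$

*where $\kappa_t$ is an average of $\mathbf 1[|z|<1]$ over the segment from $z_t$ to $z_{t+1}$. The error is uniform in the next example. In particular, $U_{t+1}-U_t=\tilde O(1/t)$.*

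*Proof.* We have

$$z_{t+1}=\frac{z_t+q_t}{\sqrt{1+q_t^2+\mu_t}}=z_t+q_t-\tfrac12z_t(q_t^2+\mu_t)+\tilde O(t^{-3/2}).$$

Taylor's formula with integral remainder gives

$$h(z_{t+1})-h(z_t)=h'(z_t)(z_{t+1}-z_t)+\tfrac12\kappa_t(z_{t+1}-z_t)^2.$$

The update gives

$$\ln(W_{t+1}/W_t)=\tfrac12h'(z_t)q_t-\tfrac18h'(z_t)^2q_t^2-\tau_{t+1}+O(t^{-3/2}).$$

Combine these using the identity $zh'(z)-h'(z)^2/2=h(z)$. ∎

**Lemma A.3.** *$\Delta_t=\tilde O(t^{-1/8})$, and $W_{t,j}-e^{U_{t,j}}=\tilde O(t^{1/4})$ for $j\in J$.*

*Proof.* For feature $i$, let $\psi_t(g)=\exp(U_t+h(g/\hat S_t)/2)$. This function is strictly convex, with $\psi_t(G_t)=W_t$ and $\psi_t'(G_t)=v_t$. Let $p_t$ solve $\psi_t'(p_t)=u_i$. Considering the cases $|p_t|\le\hat S_t$ and $|p_t|>\hat S_t$, we get

$$\psi_t(p_t)\le e^{U_t+1/4}+2|u_i|\hat S_t=\tilde O(\sqrt t).$$

Since $U_t\ge-\ln^2t$, also $p_t/\hat S_t=\tilde O(1)$.

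As a function of $(U_t,\hat S_t)$, the conjugate $\psi_t^*(u_i)$ has partial derivatives $-\psi_t(p_t)$ and $u_ip_t/\hat S_t$. The bounds above also hold on the segment between consecutive values of $(U_t,\hat S_t)$. Since $\hat S_{t+1}-\hat S_t=O(t^{-1/2})$, Lemma A.2 shows that $\psi_t^*(u_i)$ changes by $\tilde O(t^{-1/2})$ per trial.

Consider the Fenchel–Young gap

$$B_{t,i}=W_t-u_iG_t+\psi_t^*(u_i)=\int_{p_t}^{G_t}(\psi_t'(g)-u_i)\,dg\ge0 .$$

On the range of integration, $\psi_t''\le\psi_t/\hat S_t^2=\tilde O(t^{-1/2})$. Therefore $B_t=\sum_iB_{t,i}$ satisfies

$$B_t\le\tilde O(\sqrt t)\,|\Delta_t|,\qquad |\Delta_t|^2\le\tilde O(t^{-1/2})\,B_t. \tag{6}$$

Fix a small $\delta>0$. We claim that for all large $t$ and all $s\in[t/2,t]$,

$$\sum_{s\le r<t}X_{r+1}\ge\frac12\sum_{s\le r<t}\mathcal E_r-t^\delta .$$

Indeed, $|X_{r+1}|\le C|\Delta_r|$. As long as $|\Delta_r|\le t^{\delta/4}$, we thus have $\mathbb E_rX_{r+1}^2\le Ct^{\delta/4}\mathcal E_r$. Hence, for large $t$, the process $\exp\big(t^{-\delta/2}\sum_r(\mathcal E_r/2-X_{r+1})\big)$, stopped when this condition fails, is a supermartingale. Markov's inequality, the Borel–Cantelli lemma and Lemma A.1 prove the claim.

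With (4), we obtain

$$B_t\le B_s+t^\delta-\sum_{s\le r<t}\big(\mathcal E_r/2-\tilde O(t^{-1/2})\big).$$

Let $s$ be the last time in $[t/2,t]$ with $|\Delta_s|\le t^{-1/4+\delta}$. It exists for large $t$ by Lemma A.1. Every summand with $r>s$ is then positive, so $B_t\le B_s+t^\delta+1\le t^{1/4+2\delta}$ by (6).

Thus $B_t=\tilde O(t^{1/4})$. The first assertion follows from (6). The second holds because $B_{t,j}=W_{t,j}-e^{U_{t,j}}$ for $j\in J$. ∎

We next linearize the gradient. Let $\xi_t=\ell'(y_t,x_t^\top u)x_t$ and $\Xi_T=\sum_{t\le T}\xi_t$. The $\xi_t$ are i.i.d. with mean $\nabla F(u)=0$. As $\ell'$ is monotone,

$$\mathbb E\big[|\ell'(y,a)-\ell'(y,a')|\;\big|\; x\big]=|m(x,a)-m(x,a')|.$$

Hence eventually $\mathbb E_t|\nabla_{t+1}-\xi_{t+1}|\le C(|\Delta_t|+1/t)$. These bounds sum to $\tilde O(T^{3/4})$ by Lemma A.1 and Cauchy–Schwarz. By (M),

$$\sum_{t\le T}\nabla_t\nabla_t^\top=T\Sigma+\tilde O(T^{3/4}),\qquad \hat S_{t,i}=\sigma_i\sqrt t+\tilde O(t^{1/4}). \tag{7}$$

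Write $\nabla_{t+1}=H\Delta_t+\zeta_{t+1}+\rho_t$, where $\zeta_{t+1}=\nabla_{t+1}-\mathbb E_t\nabla_{t+1}$. By (A1),

$$\rho_t=\tfrac12\nabla^3F(u)[\Delta_t,\Delta_t]+O(|\Delta_t|^3+1/t).$$

The martingale $\sum_t(\zeta_t-\xi_t)$ has predictable variation $\tilde O(T^{3/4})$. So $V_T=\sum_{t<T}\Delta_t$ satisfies

$$HV_T=-G_T-\Xi_T-\sum_{t<T}\rho_t+\tilde O(T^{3/8}). \tag{8}$$

In particular, $V_T=\tilde O(\sqrt T)$.

**Lemma A.4.** *For $i\in I$,*

$$G_{t,i}=\tfrac52\sigma_i\operatorname{sgn}(u_i)\sqrt t+O(\sqrt t\,|\Delta_t|)+\tilde O(t^{1/4}),$$

$$v_{t+1,i}=v_{t,i}-\frac{|v_{t,i}|}{2\hat S_{t,i}}\nabla_{t+1,i}+O(1/t).$$

*Proof.* By symmetry, assume $u_i>0$. Since $v_t\to u_i$, for large $t$ we have $z_t>0$ and $W_t\ge c\sqrt t$, so the feature is not taxed.

Put $k(z)=\ln h'(z)+h(z)/2$, an increasing function on $(0,\infty)$. Put $L_t=\ln(2u_i\hat S_t)-U_t$. The definition of $v_t$ reads $k(z_t)=L_t+\ln(v_t/u_i)$, so $k(z_t)-L_t\to0$. By (5),

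$$L_{t+1}-L_t=\tfrac14q_t^2\big(2-h(z_t)+\kappa_t\big)+e_t,\qquad e_t=\tilde O(1)(\mu_t+t^{-3/2}).$$

The errors $e_t$ are absolutely summable, and the increments tend to zero. Also $\sum q_t^2=\infty$, because $\hat S_t\to\infty$. Whenever $z_t\le2$, the main term is at least $q_t^2/8$. Hence $\liminf L_t\ge k(2)$, and $z_t>3/2$ for large $t$.

From then on $v_t=W_t/(2\hat S_t)$, which gives the recursion for $v_t$. Also $\kappa_t=0$, and $\vartheta_t=z_t-\frac52-2\ln(v_t/u_i)$ equals $2L_t$ plus a constant. Therefore

$$\vartheta_{t+1}=(1-q_t^2/2)\vartheta_t-q_t^2\ln(v_t/u_i)+2e_t .$$

Multiply by $\hat S_{t+1}=\hat S_t\big(1+q_t^2/2+O(\mu_t+t^{-2})\big)$. The increments of $\hat S_t\vartheta_t$ are then

$$O(|\Delta_t|/\sqrt t)+\tilde O(1)(\sqrt t\,\mu_t+1/t).$$

By Lemma A.1 and Cauchy–Schwarz, they sum to $\tilde O(t^{1/4})$. Now use $G_t=\hat S_tz_t$ and (7). ∎

Let

$$\pi_t=\sum_{j\in J}G_{t,j}v_{t,j}=\frac12\sum_{j\in J}W_{t,j}z_{t,j}h'(z_{t,j}).$$

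Every summand is nonnegative.

**Lemma A.5.** *For $j\in J$, eventually*

$$e^{U_{t+1,j}}\le e^{U_{t,j}}\big(1-q_{t,j}^2/4+t^{-4/3}\big)+C\pi_t/t. \tag{9}$$

*Moreover, $e^{U_{t,j}}=\tilde O(1)$, $W_{t,j}=\tilde O(t^{1/4})$ and $\sum_{t<T}v_{t,j}^2=\tilde O(T^{1/4})$.*

*Proof.* Eventually $\kappa_t=1$ whenever $|z_t|\le1/2$, so $1-\kappa_t\le4z_th'(z_t)$. Also $h(z)\le zh'(z)$. Thus (5) gives

$$U_{t+1}-U_t\le-q_t^2/4+Cz_th'(z_t)/t+\tilde O(t^{-3/2}).$$

Exponentiate and use $e^{U_t}\le W_t$ to get (9).

Next, the increment of $\frac12G_t^\top H^{-1}G_t$ equals

$$-G_t^\top\Delta_t-G_t^\top H^{-1}(\zeta_{t+1}+\rho_t)+O(1).$$

As $G_t=\tilde O(\sqrt t)$, Lemma A.1 and (M) give $\sum_{t<T}G_t^\top\Delta_t=\tilde O(T)$.

The relevant coordinates contribute $\tilde O(T)$ to this sum. To see this, insert Lemma A.4. The sum $\sum\sqrt t\,\Delta_t$ is $\tilde O(T)$ by summation by parts, since $V_t=\tilde O(\sqrt t)$. The sums $\sum\sqrt t|\Delta_t|^2$ and $\sum t^{1/4}|\Delta_t|$ are $\tilde O(T)$ by Lemma A.1.

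Hence $\sum_{t<T}\pi_t=\tilde O(T)$, and so $\sum_{t<T}\pi_t/t=\tilde O(1)$. Now (9) gives $e^{U_{t,j}}=\tilde O(1)$, and Lemma A.3 gives the bound on $W_{t,j}$. Finally,

$$v_{t,j}^2\le\frac{\pi_tW_{t,j}}{2\hat S_{t,j}^2}=\tilde O(t^{-3/4})\,\pi_t,$$

which sums to $\tilde O(T^{1/4})$. ∎

**Lemma A.6.** *$\sum_{t<T}\Delta_t\Delta_t^\top=2\sqrt T\,\Gamma+\tilde O(T^{3/8})$.*

*Proof.* Entries with an index in $J$ are $\tilde O(T^{3/8})$ by Lemmas A.1 and A.5 and Cauchy–Schwarz.

For the other entries, write $\delta_t=\Delta_{t,I}$ and $g_t=\nabla_{t+1,I}$. By Lemma A.4,

$$\delta_{t+1}=\delta_t-t^{-1/2}D_tg_t+O(1/t),$$

where $D_t=D+\tilde O(t^{-1/8})$ is known at time $t$. The increment of $\sqrt t\,\delta_t\delta_t^\top$ is therefore

$$-D_tg_t\delta_t^\top-\delta_tg_t^\top D_t+t^{-1/2}D_tg_tg_t^\top D_t+O(|\delta_t|t^{-1/2}+1/t).$$

Sum over $t<T$, and substitute $g_t=H_{II}\delta_t+H_{IJ}v_{t,J}+(\zeta_{t+1}+\rho_t)_I$. The contributions are as follows.

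- The telescoping sum, the final error term and the martingale terms are $\tilde O(T^{1/4})$.
- The terms containing $v_{t,J}$ or $\rho_t$ are $\tilde O(T^{3/8})$. So is the cost of replacing $D_t$ by $D$ in the remaining terms.
- By (7), the term quadratic in $g_t$ sums to $2\sqrt T\,D\Sigma_{II}D+\tilde O(T^{3/8})$.

So $P=\sum_{t<T}\delta_t\delta_t^\top$ satisfies

$$DH_{II}P+PH_{II}D=2\sqrt T\,D\Sigma_{II}D+\tilde O(T^{3/8}).$$

Comparing with (3) proves the lemma. ∎

*Proof of Theorem 3.1.* The claims about $w_t$ and $G_t$ follow from Lemmas A.3 and A.4, equation (7), and $w_{t+1}=v_t+O(1/t)$.

For the regret, (M) and Taylor's formula give

$$R_T(u)=\sum_{t<T}X_{t+1}+O(\ln T)=\sum_{t<T}\mathcal E_t+\tilde O(T^{1/4})=\frac12\sum_{t<T}\Delta_t^\top H\Delta_t+\tilde O(T^{3/8}).$$

By Lemma A.6, this is $\sqrt T\operatorname{tr}(H\Gamma)+\tilde O(T^{3/8})$. Multiplying (3) by $D^{-1}$ and taking traces gives

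$$2\operatorname{tr}(H\Gamma)=\operatorname{tr}(\Sigma_{II}D)=\tfrac12\sum_i|u_i|\sigma_i.$$

Conclude with (7). ∎

## B Proof of Theorem 3.2

Everything before Lemma B.4 applies to both algorithms.

Lemma A.6 gives $\sum_{t<T}\rho_t=b\sqrt T+\tilde O(T^{3/8})$. Let $A=H_{JJ}-\Pi H_{IJ}$, which is positive definite. Let

$$G_t^0=\nu\sqrt t+\sum_{s\le t}\chi_s,\qquad \chi_s=\Pi\xi_{s,I}-\xi_{s,J}.$$

The $\chi_s$ are i.i.d., bounded and centered, with positive definite covariance. Insert Lemma A.4 into the $I$-rows of (8), and substitute the result into the $J$-rows:

$$V_{t,I}=-H_{II}^{-1}\big(\beta\sqrt t+\Xi_{t,I}+H_{IJ}V_{t,J}\big)+\tilde O(t^{3/8}), \tag{10}$$

$$G_{t,J}=\tilde G_t+\tilde O(t^{3/8}),\qquad \tilde G_t:=G_t^0-AV_{t,J}. \tag{11}$$

**Lemma B.1.** *Let $Y_t=\tilde G_t^\top A^{-1}\tilde G_t/t$. Then $Y_T+\sum_{t\le T}Y_t/t=O(\ln T)$. For some $c'>0$, the sequence*

$$\Phi_t=Y_t+c'\sum_{j\in J}e^{U_{t,j}}$$

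*is bounded in probability and satisfies $\liminf\Phi_t<\infty$.*

*Proof.* First, eventually $2\tilde G_t^\top v_{t,J}\ge\pi_t-1$. Indeed, if $|z_{t,j}|\ge1$, the error in (11) is at most $|G_{t,j}|/2$. If $|z_{t,j}|<1$, then $v_{t,j}=\tilde O(t^{-1/2})$ by Lemma A.5, so its product with that error tends to zero.

Since $\tilde G_{t+1}=\tilde G_t-Av_{t,J}+\chi_{t+1}+\nu(\sqrt{t+1}-\sqrt t)$, eventually

$$(t+1)Y_{t+1}\le tY_t-\pi_t+2\tilde G_t^\top A^{-1}\chi_{t+1}+C\sqrt{Y_t}+C.$$

Hence

$$Y_{t+1}-Y_t\le\frac{C-Y_t/2-\pi_t+2\tilde G_t^\top A^{-1}\chi_{t+1}}{t+1}.$$

The martingale term has conditional variance at most $CY_t/t$. By (M), its sum is $o(\sum_{t\le T}Y_t/t)+O(1)$. Summing over $t$ proves the first claim.

Now add $c'$ times (9) for each $j$, with $c'$ small enough that the $\pi_t$ terms have a nonpositive sum. Using $\mathbb E_tq_t^2\ge c/t$, eventually

$$\mathbb E_t\Phi_{t+1}\le(1-c/t)\Phi_t+C/t.$$

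Restrict to the event that $\Phi_n\le k$ and that this inequality holds from time $n$ to $t-1$. The expectation of $\Phi_t$ on this event is at most $\max(k,C/c)$. Markov's inequality and Fatou's lemma give the remaining claims, on letting $k$ and then $n$ grow. ∎

**Lemma B.2.** *Let $j\in J$, and let $f\ge\Lambda$ be Lipschitz. As $n\to\infty$, uniformly in $t\ge n$,*

$$U_{t,j}-U_{n,j}\le\sum_{n\le s<t}\Big(\frac{f(z_{s,j})}s-\tau_{s+1,j}\Big)+o(1).$$

*The reverse inequality holds for Lipschitz $f\le\Lambda$.*

*Proof.* Since $z_{s+1}-z_s=\tilde O(s^{-1/2})$, the quantity $(h(z_s)-\kappa_s)/4$ is within $\tilde O(s^{-1/2})$ of an average of $\Lambda$ over the segment from $z_s$ to $z_{s+1}$. It is therefore at most $f(z_s)+\tilde O(s^{-1/2})$. By (5),

$$U_{s+1}-U_s\le q_s^2f(z_s)-\tau_{s+1}$$

up to absolutely summable errors. By (7) and Lemma A.3, $\mathbb E_sq_s^2=1/s+\tilde O(s^{-9/8})$. Hence $\sum_s(q_s^2-1/s)f(z_s)$ converges, by (M). The reverse inequality is proved in the same way. ∎

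For $t\ge n$, put

$$z^{(n)}_{t,j}=\frac{G^0_{t,j}-G^0_{n,j}}{\sigma_j\sqrt t}.$$

This depends only on the examples after time $n$. The next proof adapts the covariance argument of Lacey and Philipp (1990).

**Lemma B.3.** *Let $f$ be Lipschitz and bounded below, and let $a>0$. The variables*

$$\Theta_n=\max_{j\in J}\sup_{t\ge n}\Big\{|z^{(n)}_{t,j}|+\Big|\sum_{n\le s<t}\frac{f(z^{(n)}_{s,j})-\mathbb Ef(Z_j)}s\Big|-a\ln\frac tn\Big\},\qquad n\ge1,$$

*are finite and bounded in probability.*

*Proof.* Assume $f\ge0$ and drop $j$. By the central limit theorem and boundedness in $L_2$,

$$\mathbb Ef(z_s^{(n)})=\mathbb Ef(Z)+O(\sqrt{n/s})+o(1)\quad\text{as }s\to\infty,$$

uniformly in $n$. Centering each term at its own mean therefore costs at most $C+\frac a4\ln(t/n)$.

For $n\le s\le t$, we have $z_t^{(n)}=z_t^{(s)}+\sqrt{s/t}\,z_s^{(n)}$, with independent summands. Hence

$$|\operatorname{Cov}(f(z_s^{(n)}),f(z_t^{(n)}))|\le C\sqrt{s/t}.$$

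The centered sum up to $t=\lceil ne^{k^2}\rceil$ thus has variance at most $Ck^2$. It exceeds $ak^2/4$ in absolute value with probability at most $C/k^2$. Since $f\ge0$, interpolating between these times costs $O(k)$.

By Doob's inequality, the maximum of $|z_t^{(n)}|$ over $t\in[ne^k,ne^{k+1}]$ has bounded second moment. It exceeds $ak/4$ with probability at most $C/k^2$.

Take a union bound over $k\ge k_0$. On the remaining bounded range of $t/n$, the suprema of both terms have bounded expectation. ∎

**Lemma B.4.** *For ScInOL₂, on the event $V_{t,J}=o(\sqrt t)$, both $U_{t,j}/\ln t$ and $\ln W_{t,j}/\ln t$ tend to $\lambda_j$ for every $j\in J$.*

*Proof.* On this event, $z_{t,j}-z^{(1)}_{t,j}\to0$ by (7) and (11). Apply Lemma B.3 with $n=1$ and arbitrarily small $a$. It gives $z_{t,j}=o(\ln t)$ and

$$\frac1{\ln t}\sum_{s<t}\frac{f(z_{s,j})}s\to\mathbb Ef(Z_j).$$

As $Z_j$ has a density, $\Lambda$ has Lipschitz majorants and minorants, bounded below, whose means are arbitrarily close to $\lambda_j$. Apply Lemma B.2 to them. ∎

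**Lemma B.5.** *For ScInOL₂, if all $\lambda_j<0$, then $W_{t,j}\to0$ for every $j\in J$.*

*Proof.* Whenever $\Phi_n$ is bounded, the noise has a fixed chance of making all irrelevant features poor and then keeping them poor. We make this precise in three steps.

Choose a Lipschitz $f\ge\Lambda$ and $a>0$ with $\mathbb Ef(Z_j)\le-3a$ for all $j$. Choose $\varepsilon\in(0,1]$ with $\varepsilon\operatorname{Lip}(f)\le a$. By Lemma B.3, choose $k_1$ with $\mathbb P(\Theta_n\le k_1)\ge1/2$ for all $n$.

Fix $k$. We will choose a large integer $N$, and then a small $\delta\in(0,1)$. Put $n'=Nn$. Let $E_n$ be the event that $\Phi_n\le k$, that $\Theta_{n'}\le k_1$, and that

$$\Big|G_t^0-G_n^0+\min\Big(1,\frac{t-n}{\delta n}\Big)\tilde G_n\Big|\le\delta\sqrt n\qquad\text{for }n\le t\le n'. \tag{12}$$

*Step 1: $E_n$ occurs infinitely often on $\{\liminf\Phi_n<k\}$.* When $\Phi_n\le k$, the vector $\tilde G_n/\sqrt n$ lies in a fixed compact set. Cover this set by finitely many balls of radius $\delta/2$. Donsker's theorem and the full support of nondegenerate Brownian motion then give (12) conditional probability at least some $p>0$, for all large $n$. The variable $\Theta_{n'}$ is independent of the first $n'$ examples. Hence

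$$\mathbb E_n\mathbf 1[E_n]\ge\tfrac p2\,\mathbf 1[\Phi_n\le k].$$

By Lévy's zero–one law, the conditional probability of $\bigcup_{r\ge n_0}E_r$ tends to its indicator. So on $\{\liminf\Phi_n<k\}$ this union occurs for every $n_0$.

The rest of the argument is pathwise. Take $n$ for which $E_n$ holds, large enough that the errors in (7), (11) and Lemma B.2 are negligible.

*Step 2: the features become poor.* Let $\Upsilon_t=\sum_{n\le s<t}|v_{s,J}|$. By (11) and (12), for $n\le t\le n'$,

$$|G_{t,J}|\le\big(2\delta+C_k\mathbf 1[t\le(1+\delta)n]\big)\sqrt n+C\Upsilon_t. \tag{13}$$

As long as $\Upsilon_t\le\sqrt n$, we have $|z_{t,j}|\le C_k$. Lemma B.2 then gives $U_{t,j}\le C_k(1+\ln(t/n))$, and so

$$|v_{t,J}|\le C_{k,N}|G_{t,J}|/n.$$

With (13), Gronwall's inequality yields $\Upsilon_{t+1}\le C_{k,N}\delta\sqrt n$. For small $\delta$, this bound therefore persists up to time $n'$.

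By (13), $|z_{t,j}|\le C_{k,N}\delta\le1/2$ for $2n\le t\le n'$. The function $\Lambda$ has a Lipschitz majorant that is at most $-1/5$ on $[-1/2,1/2]$. So Lemma B.2 gives

$$U_{n',j}\le C_k-\tfrac15\ln N.$$

Also $|\tilde G_{n'}|\le C_{k,N}\delta\sqrt{n'}$.

*Step 3: the features stay poor.* For $t\ge n'$, equations (7) and (11), together with $|v_{s,j}|\le CW_{s,j}/\sqrt s$, give

$$|z_{t,j}-z_{t,j}^{(n')}|\le C_{k,N}\delta+C\max_{n'\le s<t,\ j'\in J}W_{s,j'}+o(1). \tag{14}$$

Suppose the left side has been at most $\varepsilon$, for all $j$, up to time $t$. Then Lemma B.2 and $\Theta_{n'}\le k_1$ give

$$\ln W_{t,j}\le U_{t,j}+|z_{t,j}|\le C_k-\tfrac15\ln N-a\ln(t/n'). \tag{15}$$

Choose $N$ large, and then $\delta$ small, so that (15) makes the right side of (14) smaller than $\varepsilon$ at time $t+1$. At $t=n'$ the maximum in (14) is empty, which starts the induction. So (15) holds for all $t\ge n'$, and $W_{t,j}\to0$.

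Finally, let $k\to\infty$ and use Lemma B.1. ∎

**Lemma B.6.** *For either algorithm, if almost surely $W_{t,j}\to0$ for all $j\in J$, then the oracle property holds.*

*Proof.* Relevant features have $W_{t,i}\ge c\sqrt t$ for large $t$, so the selection rule is eventually correct.

Since $|v_{t,j}|\le CW_{t,j}/\sqrt t$, we have $V_{t,J}=o(\sqrt t)$. Also $\sum_{s\le t}(w_s-u)=V_t+O(\ln t)$. By (10),

$$\sum_{s\le t}(w_s-u)_I=-H_{II}^{-1}\big(\beta\sqrt t+\Xi_{t,I}\big)+o(\sqrt t),\qquad \sum_{s\le t}w_{s,J}=o(\sqrt t).$$

The central limit theorem gives the claims for $\bar w_T$.

Now sum by parts, and use $\sum_{t\le T}\xi_t/\sqrt t=o(\ln T)$, which follows from (M). We get

$$\sum_{t\le T}\frac{(w_t-u)_I}{\sqrt t}=-\tfrac12H_{II}^{-1}\beta\ln T+o(\ln T),\qquad \sum_{t\le T}\frac{w_{t,J}}{\sqrt t}=o(\ln T).$$

The bias therefore cancels in $\sum_t\omega_{t,T}(w_t-u)$. This sum equals $-H_{II}^{-1}\Xi_{T,I}+o(\sqrt T)$ on $I$, and $o(\sqrt T)$ on $J$. Since $\sum_t\omega_{t,T}=T(1+o(1))$, the claims for $\hat w_T$ follow. ∎

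*Proof of Theorem 3.2.* For (a), both $G_t^0/\sqrt t$ and $\tilde G_t/\sqrt t$ are bounded in probability, the latter by Lemma B.1. Hence so is $V_{t,J}/\sqrt t$, and then $V_{t,I}/\sqrt t$ by (10).

Part (b) follows from Lemmas B.5, B.6 and B.4.

For (c), either convergence would imply $V_{t,J}=o(\sqrt t)$. Lemma B.4 would then give $e^{U_{t,j}}=t^{\lambda_j+o(1)}$ with $\lambda_j>0$, contradicting Lemma A.5. ∎

## C Proof of Theorem 3.3

*Scale invariance.* Multiply feature $i$ by $a_i>0$. By induction on $t$, the statistics $G_{t,i},S_{t,i},M_{t,i}$ are multiplied by $a_i$, and $w_{t,i}$ is divided by $a_i$. The wealth, the tax and the predictions are unchanged.

*Regret.* The tax only removes wealth, so

$$R_T(u')\le d\epsilon+\sum_i(u_i'G_{T,i}-W_{T,i}).$$

By (2), $W_{T,i}\ge\alpha_ie^{|G_{T,i}|/(2\hat S_{T,i})}$, where

$$\alpha_i=\epsilon(x_i^\circ)^2\,\hat S_{T,i}^{-2}\exp\big(-\tfrac14-(1+\ln T)\ln\ln(T+2)\big).$$

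Maximizing over $G_{T,i}$ bounds the $i$-th summand by

$$2|u_i'|\hat S_{T,i}\big(\ln(2|u_i'|\hat S_{T,i}/\alpha_i)-1\big).$$

Since $2e^{1/4}\le3$, this is at most the stated term.

*Oracle property.* Let $j\in J$. By Lemma A.5, $W_{t,j}=\tilde O(t^{1/4})$, so the feature is taxed in every sufficiently late trial. By (11), $|z_{t,j}|\le C(1+Y_t)$ for large $t$. Apply Lemma B.2 with $f(z)=|z|$, and then Lemma B.1:

$$\ln W_{T,j}\le O(\ln T)-\sum_{t\le T}\frac{\ln\ln(t+2)}t\longrightarrow-\infty .$$

Lemma B.6 completes the proof. ∎
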